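# One Policy for Every Time-Invariant Variation Budget in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with changing mean rewards, a variation budget specifies both how much the rewards may change and which epochs resemble one another. We show that neither needs to be known. We measure the variation of the mean rewards at every time lag, and prove that the minimax regret against a dynamic oracle is determined, up to logarithmic factors, by the number of lags at which this variation is small. A single policy, given only the horizon and the number of arms, attains this regret. It is therefore minimax optimal, up to logarithmic factors, for every budget on lagged variations and every time-invariant convex budget on pairwise changes. These include total variation, rough drift, and drifting seasonality with an unknown period. For convex budgets that are not time-invariant, we give a formula for the minimax regret that is accurate to one logarithmic factor.

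## 1 Introduction

**Background and motivation.** A decision-maker who chooses among $K$ arms with changing mean rewards must decide which past observations still describe the present. Besbes, Gur and Zeevi (2019) gave this question a minimax form. They confined the mean rewards to a *temporal uncertainty set*, the sequences of total variation at most $V$. They showed that the regret over $T$ epochs, relative to an oracle that always pulls the currently best arm, is of order $(KV)^{1/3}T^{2/3}$. They also asked whether $V$ must be known. Later work showed that, up to logarithmic factors, it need not be.

The shape of the uncertainty set is a stronger assumption than its size. Total variation compares each epoch with the next, so it presumes that the relevant data are the recent data. Yet demand on a Monday may resemble that of earlier Mondays more than that of the day before. Total variation is then of order $T$, and the guarantee is vacuous. Other shapes have mostly been studied one at a time. We ask what determines the minimax regret of a general uncertainty set, and whether the shape of the set must be known.

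**Main contributions.** Let $V_h$ be the cumulative change in mean rewards between epochs that are $h$ apart. Let $V_{(n)}$ be the $n$-th smallest of these numbers.

*A measure of complexity.* The relevant quantity is
$$\min_n\Big\{T\sqrt{K/n}+V_{(n)}\Big\},$$
truncated at $T$. It depends on how many lags are almost periods of the sequence, and not on which lags they are. For every profile $(V_h)$ that arises from a reward sequence, a decision-maker who is told the entire profile incurs worst-case regret at least of this order, divided by $\log T$ (Theorem 1).

*A universal policy.* One policy, with no input other than $K$ and $T$, matches this bound on every sequence up to logarithmic factors (Theorem 2). It is thus nearly minimax for all time-invariant budgets at once (Corollary 1). There are exponentially many possible sets of almost periods. The main observation is that a policy can exploit any of them through only $O(\log T)$ of its elements.

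*General convex budgets.* For any convex constraint on the changes between pairs of epochs, the minimax regret equals the value of an explicit concave program, up to a factor of order $\log T$ (Theorem 3).

**Further contrast with related work.** Adaptation to an unknown number of changes or an unknown $V_1$ was achieved by Auer et al. (2019), Chen et al. (2019), and Wei and Luo (2021). Suk and Kpotufe (2022) adapt to the number of significant changes of the best arm, and Zhang (2026) to the number of switches of an adversarial comparator. All of these bounds are of order $T$ when the best arm alternates rapidly with a constant gap, however regular the alternation. Conversely, our bound does not subsume guarantees for few switches, or for smoothness of order above one (Jia et al. 2023, Suk 2024).

The closest work on unknown temporal structure is Chen, Wang and Wang (2020). They assume exactly periodic means and first identify the periods. Their periods may differ across arms, whereas we use almost periods common to all arms. We require neither exact periodicity nor an identifiable period. Gafni et al. (2026) study data reuse under recurring regimes. Slivkins (2014) treats rewards that are Lipschitz in a known metric, whereas in our setting nature chooses the metric.

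Our proofs borrow several tools:

- The lower bound combines the random partition of Calinescu et al. (2001) with the change-of-measure argument of Auer et al. (2002).
- The universal partitions use subset-sum doubling, in the spirit of Erdős and Rényi (1965), and min-wise hashing (Broder 1997).
- Theorem 3 uses the greedy clustering of Mettu and Plaxton (2003).
- The envelope policy uses inverse-gap exploration (Abe and Long 1999), defensive forecasting (Vovk et al. 2005), and a random separation of main and challenge epochs, as in Zhang (2026). Foster et al. (2019) used quadratic statistics to detect a richer bandit model before it can be learned.

**Structure of the paper.** Section 2 gives the model, §3 the main results, and §4 examples. Section 5 describes the envelope policy. All proofs are in the Appendix.

## 2 Problem Formulation

Let $T\ge4$ and $2\le K\le T$. The reward vectors $X_t\in[0,1]^K$, $t=1,\dots,T$, are independent, with distributions fixed in advance and means $\mu_t$. At epoch $t$, a possibly randomized policy $\pi$ uses its past observations to select an arm $\pi_t$, and observes $X_t^{\pi_t}$. With $\mu_t^*=\max_j\mu_t^j$, define
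$$R^\pi(\mu)=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_t^{\pi_t}),\qquad \mathcal R^*(\mathcal L)=\inf_\pi\sup_{\mu\in\mathcal L}R^\pi(\mu).$$
Our upper bounds hold for all reward distributions, and our lower bounds use Bernoulli rewards. We write $\|\cdot\|$ for the maximum norm, and $c,C$ for positive absolute constants that may change between occurrences.

**Variation at all lags.** Let $H=\lfloor T/4\rfloor$ and
$$V_h(\mu)=\sum_{t=1}^{T-h}\|\mu_{t+h}-\mu_t\|,\qquad h=0,\dots,H.$$
Thus $V_1$ is the variation of Besbes et al. (2019). Sort these values as $0=V_{(1)}\le\dots\le V_{(H+1)}$, and set
$$\mathcal C(\mu)=\min_{1\le n\le H+1}\Big\{T\min\big(1,\sqrt{K/n}\big)+V_{(n)}\Big\}\le T .$$

**Lag budgets.** Let $\mathcal L(\mu)=\{\nu: V_h(\nu)\le V_h(\mu)\text{ for all }h\le H\}$. We say that a set $\mathcal L$ is given by a *lag budget* if $\mu\in\mathcal L$ implies $\mathcal L(\mu)\subseteq\mathcal L$. This covers every constraint $\phi(V_1,\dots,V_H)\le V$ with $\phi$ non-decreasing.

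**Convex budgets.** A *convex budget* is a nonempty compact convex set $\mathcal D$ of non-negative $T\times T$ matrices. Its uncertainty set is
$$\mathcal L(\mathcal D)=\{\mu:\text{ some }d\in\mathcal D\text{ satisfies }\|\mu_s-\mu_t\|\le d(s,t)\text{ for all }s,t\}.$$
This covers a bound on any monotone norm of the array $(\|\mu_s-\mu_t\|)_{s,t}$, such as total variation on a weighted graph of epochs. The budget is *time-invariant* if $\mathcal D$ is preserved when both indices are shifted by one, modulo $T$.

## 3 Analysis of the Minimax Regret

### 3.1 Lower bound

**Theorem 1 (Lower bound for every variation profile).** *For every sequence $\mu$,*
$$\mathcal R^*(\mathcal L(\mu))\ \ge\ c\,\mathcal C(\mu)/\log T .$$

**Key ideas in the proof of Theorem 1.** We turn the profile into a metric on the epochs, in which a step of $h$ epochs has length $V_h/T$. If there are few almost periods, small balls in this metric contain few epochs. We divide the epochs into small cells with thick interiors, and raise one random arm in each cell. No cell has enough epochs to reveal its raised arm.

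### 3.2 A universally near-optimal policy

The restart policy of Besbes et al. (2019) treats each interval of a fixed partition as a separate bandit problem. We use partitions whose cells may be scattered across the horizon.

---

**Universal policy $\pi^\star$.** Inputs: $K$ and $T$. Let $m=\lceil\log_{3/2}T\rceil$.

1. Draw a uniformly random ordering of the epochs.
2. For each $\mathbf h=(h_1,\dots,h_m)\in\{0,\dots,H\}^m$, construct a partition $P_{\mathbf h}$ as follows.
   - Form the set of subset sums of $\mathbf h$. Find a window of $H+1$ consecutive integers containing as many of these sums as possible.
   - Translate the sums in that window so that the smallest is $0$. Call the resulting set $\Lambda$.
   - Put $\Lambda_t=t+\Lambda$ if $t\le T/2$, and $\Lambda_t=t-\Lambda$ otherwise.
   - Map $t$ to the element of $\Lambda_t$ that comes first in the random ordering. Epochs with the same image form a cell.
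3. Run the envelope policy of §5 with the family $\{P_{\mathbf h}\}$.

---

**Theorem 2 (Universal upper bound).** *For every sequence $\mu$,*
$$R^{\pi^\star}(\mu)\ \le\ C(\log T)^{16}\,\mathcal C(\mu).$$

**Remark 1 (Logarithms and computation).** We have not optimized the exponent. The policy uses $T^{O(\log T)}$ partitions, and we make no claim of computational efficiency.

### 3.3 Further extensions and discussion

For a pseudometric $d$ on the epochs, define
$$\rho_t(d)=\min\bigg\{1,\ \min_{\emptyset\ne S\subseteq\{1,\dots,T\}}\Big(\sqrt{K/|S|}+\frac1{|S|}\sum_{s\in S}d(s,t)\Big)\bigg\}.$$
This is the best balance between noise and bias available by pooling a set of epochs to describe epoch $t$. It is concave in $d$. Let $\mathcal D^\circ$ be the compact convex set of $[0,1]$-valued pseudometrics that are dominated entrywise by a member of $\mathcal D$. Put
$$\Psi(\mathcal D)=\max_{d\in\mathcal D^\circ}\sum_{t=1}^T\rho_t(d).$$

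**Theorem 3 (Minimax regret for every convex budget).** *For every convex budget $\mathcal D$,*
$$c\,\Psi(\mathcal D)/\log T\ \le\ \mathcal R^*(\mathcal L(\mathcal D))\ \le\ C\,\Psi(\mathcal D).$$

The upper bound is attained by drawing a random partition of the epochs and running a standard adversarial bandit policy in each cell. The formula does not involve the order of the epochs. Rearranging them therefore changes the minimax regret by at most a factor of order $\log T$.

**Corollary 1 (Simultaneous minimax optimality).** *If $\mathcal L$ is given by a lag budget or by a time-invariant convex budget, then*
$$\sup_{\mu\in\mathcal L}R^{\pi^\star}(\mu)\ \le\ C(\log T)^{17}\,\mathcal R^*(\mathcal L).$$

## 4 Examples

The policy $\pi^\star$ attains all of the following bounds up to logarithmic factors, without knowing which model holds or its parameters. We use the triangle inequality $V_{h+h'}\le V_h+V_{h'}$.

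**Drifting seasonality.** Suppose $V_p\le V$ for some period $1\le p\le H$. The lags $0,p,\dots,(n-1)p$ give $V_{(n)}\le(n-1)V$ whenever $(n-1)p\le H$. Optimizing over $n$ yields
$$\mathcal C(\mu)\le2\sqrt{KpT}+2(KV)^{1/3}T^{2/3}.$$
The case $p=1$ is the rate of Besbes et al. (2019). For $p\ge2$, the total variation may be of order $T$.

**Two budgets together.** Let $K=2$ and $p=\lfloor\sqrt T\rfloor$, and suppose $V_1,V_p\le T^{3/4}$. The preceding bound gives order $T^{11/12}$ from either constraint alone. The lags $i+jp$ with $0\le i,j\le T^{1/8}$ give $\mathcal C(\mu)\le CT^{7/8}$.

**Rough drift.** If $V_h\le LTh^\beta$ for all $h$, where $0<\beta\le1$, then
$$\mathcal C(\mu)\le C\big(\sqrt{KT}+TL^{1/(2\beta+1)}K^{\beta/(2\beta+1)}\big).$$

**Interacting cycles.** Let $\mu_t=F(t\omega)$, where $\omega\in\mathbb R^r$ and $F$ is $\beta$-Hölder with constant one on the torus $\mathbb R^r/\mathbb Z^r$, in maximum norms, with $\beta\le1$. Divide the torus into $i^r$ equal cubes. One cube contains at least $T/(4i^r)$ of the points $h\omega$, $0\le h\le H$. Differences of the corresponding lags have variation at most $Ti^{-\beta}$. Optimizing over $i$ gives
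$$\mathcal C(\mu)\le4T(K/T)^{\beta/(2\beta+r)}$$
for arbitrary real frequencies $\omega$.

## 5 Adapting to Unknown Temporal Structure

**Motivation and overview.** For a partition $P$ of the epochs into $|P|$ cells, let
$$e(P)=\sum_{I\in P}\ \min_{\bar\mu_I\in[0,1]^K}\sum_{t\in I}\|\mu_t-\bar\mu_I\|.$$
Theorem 2 requires a policy that competes with a large family of partitions at a cost polylogarithmic in the size of the family.

**Proposition 1 (Envelope policy).** *For any family $\mathcal P$ of $M$ partitions, the policy below has regret at most $C\log^7(TM)\log T\cdot\Gamma$, where*
$$\Gamma=\min_{P\in\mathcal P}\big\{\sqrt{KT|P|}+e(P)\big\}.$$

The policy guesses $\Gamma$ and follows a *leader* that performs well if the guess is large enough. Two tests look for evidence that the leader is losing too much. *Challengers* detect a loss that is spread over many arms. A quadratic test, guided by *forecasters*, detects a loss that is concentrated on few arms.

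### 5.1 An envelope policy

Let $\ell=A\log(TM)$, where $A$ is a sufficiently large absolute constant. The *levels* are $K$ and the numbers $1,2,4,\dots$ below $K$. There is one role $\mathsf L$, and there are three roles $\mathsf C_k,\mathsf F_k,\mathsf T_k$ for each level $k$. Let $w\le\ell$ be the total number of roles.

---

**Envelope policy.** For $N=1,4,16,\dots$, run the following phase.

1. Set $U=\sqrt{KTN}$, $B=\ell^2U$ and $\varepsilon=B/T$. If $B\ge T$, pull arm 1 until the horizon ends.
2. Restart all subordinate policies. For each level $k$, draw a uniformly random set $J_k$ of $k$ arms.
3. At each epoch $t$, obtain the leader's proposal $a_t$, each challenger's proposal $a_t^k$, and forecasts $f_t^{k,j}\in[\varepsilon,1]$ for $j\in J_k$. Then draw a role uniformly at random.
   - In role $\mathsf L$, pull $a_t$. In role $\mathsf C_k$, pull $a_t^k$.
   - In role $\mathsf F_k$ or $\mathsf T_k$, draw $j$ uniformly from $J_k$. With probability $\varepsilon/f_t^{k,j}$, *probe* $j$. Otherwise pull $a_t$.
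   - To probe $j$, toss a fair coin. On heads, pull $a_t$ and record $y_t=2X_t^{a_t}$. On tails, pull $j$ and record $y_t=-2X_t^j$.
4. End the phase as soon as one of the two alarms below sounds.

---

### 5.2 Structure of the subordinate policies

**Leader and challengers.** These are copies of Exp4.P. Given $n$ actions and $E$ experts, including one that plays uniformly, Exp4.P earns within $6\sqrt{nT\log(E/\delta)}$ of every expert with probability at least $1-\delta$. This holds for any rewards in $[0,1]$, provided $\log(E/\delta)\le nT$ (Beygelzimer et al. 2011, Theorem 2).

We take $\delta=e^{-\ell}$ and always include the uniform expert. Each copy proposes an action at every epoch. It is fed the observed reward when its role is drawn, and zero otherwise.

- The leader's experts are the arm sequences that are constant on the cells of some $P\in\mathcal P$ with $|P|\le N$.
- Challenger $k$ has $k+1$ actions: the arms in $J_k$, and following the leader. Each of its experts chooses any $P\in\mathcal P$, assigns arms from $J_k$ to at most $NK/k$ cells, and follows the leader elsewhere.

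*Alarm 1* sounds if, for some $k$, the total reward of the phase's $\mathsf C_k$ epochs exceeds that of its $\mathsf L$ epochs by more than $2B/w$.

**Forecasters.** Fix $k$ and $j\in J_k$, and suppress these indices. Put
$$\lambda=k/K,\qquad v=k/\varepsilon,\qquad g_t=\mu_t^{a_t}-\mu_t^j .$$
A probe of $j$ has mean $g_t$. Let $[x]_\kappa$ denote $x$ clipped to $[-\kappa,\kappa]$. Let $\Theta$ be the set of sequences with values in $\{\varepsilon,2\varepsilon,\dots\}\cap[0,1]$ that are constant on the cells of some $P\in\mathcal P$ with $|P|\le N$.

Each $\theta\in\Theta$ defines a gambler whose stake against a forecast $f$ is $[\theta_t-f]_{\lambda f}$. One extra gambler stakes $\varepsilon(1-f)$. All gamblers start with wealth 1. The forecast $f_t$ is the smallest $f\in[\varepsilon,1]$ at which the wealth-weighted sum of the stakes is zero. It exists because each stake is continuous in $f$, non-negative at $\varepsilon$, and non-positive at $1$.

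After a probe of $j$ in role $\mathsf F_k$, the wealth of a gambler with stake $b_t$ is multiplied by $1+b_t(y_t-f_t)/36$. Total wealth is conserved. Hence no gambler's wealth ever exceeds $1+MT^N\le e^{N\ell}$.

**Quadratic test.** Give each $\mathsf T_k$ epoch an independent fair label, 1 or 2. At such an epoch, set $\hat r_t=vf_t(f_t-y_t)$ if $j$ is probed, and $\hat r_t=0$ otherwise.

Take $P\in\mathcal P$, and powers of two $\kappa,q\in[1,T]$. For a cell $I\in P$, consider its $\mathsf T_k$ epochs so far in the phase. Let $S_I$ and $S_I'$ be the sums of $\hat r_t$ over those labeled 1 and 2, respectively. Let $F_I$ be the sum of $f_t$ over both kinds. Define
$$Q_I=F_I+q,\qquad \beta_I=[S_I/Q_I]_\kappa,\qquad G=\sum_{I\in P}Q_I\beta_I^2 .$$
*Alarm 2* sounds if, for some $k,j,P,\kappa,q$,
$$\sum_{I\in P}\beta_IS_I'>3\sqrt{\lambda BG}+11\kappa B .$$

## Appendix A: Proofs of main results

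Write $\mathcal B(t,r)$ for a closed ball of a pseudometric $d$, and $\rho_t=\rho_t(d)$. We have
$$|\rho_s-\rho_t|\le d(s,t),\qquad |\mathcal B(t,\rho_t/2)|\le\frac{4K}{\rho_t^2},\qquad |\mathcal B(t,2\rho_t)|\ge\frac K{2\rho_t^2}\ \text{ if }\rho_t<1. \tag{1}$$
The first bound holds because $\rho_t$ is a minimum of 1-Lipschitz functions of $t$. For the second, take $S=\mathcal B(t,\rho_t/2)$ in the definition. For the third, a minimizing $S$ has at least $K/\rho_t^2$ elements, and at least half of them lie within $2\rho_t$ of $t$.

**Lemma 1.** *For any pseudometric $d$, the set $\mathrm{Lip}(d)=\{\mu:\|\mu_s-\mu_t\|\le d(s,t)\text{ for all }s,t\}$ has minimax regret at least $c\sum_t\rho_t/\log T$.*

*Proof.* **Step 1 (Partition).** Draw $\xi$ uniformly from $[1/4,1/2]$, and independently order the epochs at random. Assign $t$ to the first center $u$ with $d(u,t)\le\xi\rho_u$. By (1), the cell of $u$ has at most $4K/\rho_u^2$ epochs, and each of them satisfies $\rho_t\le3\rho_u/2$.

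Fix $t$. Let $\delta_t=\rho_t/(32(1+\log T))$ and $x_u=(d(u,t)-\delta_t)/\rho_u$. Say that $u$ *touches* if $\xi\ge x_u$. Only touching centers can capture points of $\mathcal B(t,\delta_t)$, and by (1) they satisfy $\rho_u\ge\rho_t/2$. The first touching center captures the whole ball unless $\xi<x_u+2\delta_t/\rho_u$.

For each $u$, the event $x_u\le\xi<x_u+2\delta_t/\rho_u$ has probability at most $16\delta_t/\rho_t$. If $x_u$ is the $i$-th smallest of these thresholds, then given this event, $u$ is the first touching center with probability at most $1/i$. Summing over $i$, the ball is split with probability at most $1/2$.

For $t$ in the cell $I$ of center $u$, put $z_t=\min\{\rho_u,d(t,I^c)\}/32$, where $d(t,\emptyset)=\infty$. If the ball is not split, then $z_t\ge\delta_t/32$. We can therefore fix a partition with $\sum_tz_t\ge\sum_t\delta_t/64$.

**Step 2 (Single cell analysis).** Draw an independent uniform arm $j_I$ for each cell. For $t\in I$, set $\mu_t^j=1/2+z_t\mathbf 1\{j=j_I\}$. Within a cell, $|z_s-z_t|\le d(s,t)$. Across cells, $\max(z_s,z_t)\le d(s,t)$. Hence $\mu\in\mathrm{Lip}(d)$.

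Fix a policy, a cell $I$ with center $u$, and the arms of the other cells. Let $\mathbb P_j$ be the law of the history when $j_I=j$, and $\mathbb P_0$ its law when no arm is raised on $I$. The Bernoulli divergence satisfies $\mathrm{kl}(1/2,1/2+z)\le4z^2$ for $0\le z\le1/4$. The chain rule then gives
$$\frac1K\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{4|I|}K\Big(\frac{\rho_u}{32}\Big)^2\le\frac1{64}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/10$. For each $t\in I$, it follows that $K^{-1}\sum_j\mathbb P_j(\pi_t=j)\le1/K+1/10\le3/5$. Summing over all cells, the expected regret is at least $\frac25\sum_tz_t$. ∎

**Lemma 2.** *If $h=\sum_i\pm h_i$, with $h$ and all $h_i$ in $\{0,\dots,H\}$, then $V_h\le2\sum_iV_{h_i}$.*

*Proof.* Order the signed terms as follows. While both signs remain, add a positive term if the current sum is at most $H$, and a negative term otherwise. After that, the sum moves monotonically to $h$. All partial sums lie in $[0,2H]$.

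For $t\le T-2H$, walk from $t$ to $t+h$ using these steps. The walk stays within the horizon, so by the triangle inequality these epochs contribute at most $\sum_iV_{h_i}$ to $V_h$. For $T-2H<t\le T-h$, walk from $t+h$ to $t$ using the negated steps. Since $t>2H$, this walk also stays within the horizon and gives the same bound. ∎

**Lemma 3.** *Suppose a pseudometric $d$ satisfies $V_{|s-t|}(\mu)\le2Td(s,t)$ whenever $|s-t|\le H$. Then $\sum_t\rho_t\ge\mathcal C(\mu)/11$.*

*Proof.* We show that $\mathcal C(\mu)\le11T\rho_t$ for each $t$. This is clear if $\rho_t=1$. Otherwise, cover the horizon by four windows of $H+1$ consecutive integers. By (1), one window contains $n\ge K/(8\rho_t^2)$ points of $\mathcal B(t,2\rho_t)$. Subtracting the smallest of these points gives $n$ distinct lags with variation at most $8T\rho_t$. Thus $\mathcal C(\mu)\le(\sqrt8+8)T\rho_t$. ∎

### Proof of Theorem 1

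Join epochs $s,t$ with $|s-t|\le H$ by an edge of length $V_{|s-t|}(\mu)/T$. Let $d$ be the shortest-path pseudometric. Then $\mathrm{Lip}(d)\subseteq\mathcal L(\mu)$. By Lemma 2, $d$ satisfies the hypothesis of Lemma 3. Lemmas 1 and 3 give the result. ∎

### Proof of Theorem 2

We may assume $\mathcal C(\mu)<T$. Then $\mathcal C(\mu)=T\sqrt{K/n}+V_{(n)}$ for some $n$. Fix a set $\mathcal H$ of $n$ lags with variation at most $V_{(n)}$.

**Step 1 (A few lags generate many).** Every finite set $\Sigma$ of integers satisfies
$$\sum_{h\in\mathcal H}|\Sigma\cap(\Sigma+h)|\le|\Sigma|^2 .$$
If $|\Sigma|\le n/2$, some $h\in\mathcal H$ therefore has $|\Sigma\cup(\Sigma+h)|\ge3|\Sigma|/2$. Start from $\Sigma=\{0\}$ and choose $h_1,h_2,\dots$ in this way until $|\Sigma|>n/2$. This takes at most $m$ steps. Set the remaining $h_i$ to zero.

The subset sums of $\mathbf h$ lie in $[0,mH]$, which is covered by $m$ windows. Hence $|\Lambda|\ge n/(2m)$. Each $h\in\Lambda$ is a difference of two subset sums, so Lemma 2 gives $V_h\le2mV_{(n)}$.

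**Step 2 (Quality of the partition).** The image of $t$ is uniform on $\Lambda_t$. Use the mean vector at that image as $\bar\mu_I$. Then
$$\mathbb E\,e(P_{\mathbf h})\le\frac2{|\Lambda|}\sum_{h\in\Lambda}V_h\le4mV_{(n)}.$$
Consider the first $\lceil T\log T/|\Lambda|\rceil$ epochs of the random ordering, or all epochs if this number exceeds $T$. Each $\Lambda_t$ misses them with probability at most $1/T$. Therefore $\mathbb E|P_{\mathbf h}|\le2mT\log T/n+2$. By Jensen's inequality,
$$\mathbb E\big[\sqrt{KT|P_{\mathbf h}|}+e(P_{\mathbf h})\big]\le C\log T\cdot\mathcal C(\mu).$$

**Step 3 (Regret along the horizon).** The family has $M\le T^m$ members, so $\log(TM)\le C\log^2T$. Apply Proposition 1 conditionally on the ordering, and take expectations. ∎

### Proof of Theorem 3

For $d\in\mathcal D^\circ$ we have $\mathrm{Lip}(d)\subseteq\mathcal L(\mathcal D)$. Lemma 1 therefore gives the lower bound.

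**Step 1 (Regret of a partition).** For a partition $P$ with a center $u_I$ chosen in each cell, define
$$\mathrm{cost}(P,d)=\sum_{I\in P}\Big(\min\{|I|,\sqrt{K|I|}\}+\sum_{t\in I}d(t,u_I)\Big).$$
The INF policy has expected regret at most $C\sqrt{Kn}$ against every fixed arm over $n$ epochs, for arbitrary rewards in $[0,1]$ (Audibert and Bubeck 2009). Run a copy in each cell, and compare it with the arm that is best at $u_I$. The total regret is at most $C\,\mathrm{cost}(P,d_\mu)$, where $d_\mu(s,t)=\|\mu_s-\mu_t\|$. If $\mu\in\mathcal L(\mathcal D)$, then $d_\mu\in\mathcal D^\circ$.

**Step 2 (A partition for a given metric).** Process the epochs with $\rho_t<1$ in non-decreasing order of $\rho_t$. Make $t$ a center unless an existing center lies within $8\rho_t$ of it. The balls $\mathcal B(u,2\rho_u)$ around the centers are disjoint.

Assign each such ball to its center. Assign every other epoch with $\rho_t<1$ to an earlier center within $8\rho_t$. The remaining epochs become singletons, each of cost $1=\rho_t$.

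If $t\in\mathcal B(u,2\rho_u)$ for a center $u$, then $\rho_t\ge3\rho_u/4$. Otherwise a center chosen before $u$ would lie within $2\rho_u+8\rho_t<8\rho_u$ of $u$, which is impossible. Thus every $t$ in the cell $I$ of $u$ has $d(t,u)\le8\rho_t$. By (1), it also has $\sqrt{K/|I|}\le\sqrt2\rho_u\le2\rho_t$. Hence $\mathrm{cost}(P,d)\le10\sum_t\rho_t$.

**Step 3 (Unknown metric).** The cost is affine in $d$, and $\mathcal D^\circ$ is compact and convex. There are finitely many partitions with centers. By the minimax theorem, some distribution over them has expected cost at most $10\Psi(\mathcal D)$ for every $d\in\mathcal D^\circ$. Draw a partition from this distribution and apply Step 1. ∎

### Proof of Corollary 1

By Theorem 2, it suffices to show that $\mathcal C(\mu)\le C\log T\cdot\mathcal R^*(\mathcal L)$ for every $\mu\in\mathcal L$. For a lag budget, this is Theorem 1. For a time-invariant convex budget, let
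$$\bar d(s,t)=\frac1T\sum_{i=1}^T\|\mu_{s+i}-\mu_{t+i}\|,$$
with indices taken modulo $T$. Invariance and convexity give $\bar d\in\mathcal D^\circ$. Also $V_{|s-t|}\le T\bar d(s,t)$ for $|s-t|\le H$. Lemmas 1 and 3 complete the proof. ∎

### Proof of Proposition 1

We show that exploration costs $O(B)$ per phase, that no alarm sounds if $U\ge\Gamma$, and that otherwise an alarm sounds by the time the leader has lost $\ell^7\Gamma$. Until the last step, constants $C$ do not depend on $A$. We take $A$ large enough that the indicated powers of $\ell$ dominate them.

**Step 1 (Preliminaries).** Fix a phase with $B<T$ and condition on its past. For the analysis, continue the phase to epoch $T$, ignoring alarms. All sums over time begin at the start of the phase. Let
$$L(\tau)=\sum_{t\le\tau}(\mu_t^*-\mu_t^{a_t})$$
be the loss of the leader's proposals.

Let $P^\circ$ attain $\Gamma$, with $N^\circ=|P^\circ|\le\Gamma^2/(KT)$ cells and minimizing vectors $\bar\mu_I$. For $t\in I$, let $u_t$ be a best arm under $\bar\mu_I$, chosen constant on $I$. Then $\sum_t(\mu_t^*-\mu_t^{u_t})\le2\Gamma$. The definitions also give
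$$1\le v\le vN=\lambda B/\ell^4. \tag{2}$$

We use at most $MT^C$ concentration events, each failing with probability at most $2e^{-\ell/8}$. For large $A$, they all hold with probability at least $1-T^{-2}$. Except when taking expectations, we work on this event.

**Step 2 (Leader and challengers).** The leader has $\log E\le N\ell$. Challenger $k$ has $\log E\le\ell NK/k$. In both cases $nT\log(E/\delta)\le4\ell U^2<T^2$, so the Exp4.P guarantee applies.

For each $\tau$, apply that guarantee with all rewards after $\tau$ set to zero. Then use Azuma's inequality, with a union bound over experts, to replace the fed rewards by $1/w$ times their means. Over every prefix, the total mean reward of each copy's proposals falls short of each of its experts by at most
$$Cw\sqrt\ell\,U\le B/2. \tag{3}$$
Azuma's inequality also shows that $w$ times the reward difference in Alarm 1 is within $B/2$ of $\sum_{t\le\tau}(\mu_t^{a_t^k}-\mu_t^{a_t})$. Consequently:

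- (a) If $L(T)\le B$, Alarm 1 never sounds.
- (b) If an expert of a challenger gains at least $4B$ in mean reward over the leader by epoch $\tau$, Alarm 1 sounds by $\tau$.

**Step 3 (Cost of exploration).** In this step, sums stop at the actual end $\tau_0$ of the phase, which is a stopping time. Given the past and the current proposals, arm $j$ is probed in role $\mathsf F_k$ with probability $p_t=1/(wvf_t)$. The same holds for role $\mathsf T_k$. Together, these probes cost $p_tg_t$ in expectation, relative to pulling $a_t$.

Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the wealth of the extra gambler. Using $|y_t-f_t|\le3$ and $p_t\le1/(wv\varepsilon)$, we obtain
$$\mathbb E\sum_tp_t(1-f_t)(g_t-f_t)\le\frac{36N\ell}\varepsilon+\frac T{4wv}.$$
Now $g=(1-f)(g-f)+f(1+g-f)$, and the last term is at most $2f$. Therefore
$$\mathbb E\sum_tp_tg_t\le\frac{36N\ell}\varepsilon+\frac{3T}{wv}=\frac{36B}{K\ell^3}+\frac{3B}{wk}.$$
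The levels sum to at most $3K$, so the total over all pairs $(k,j)$ is at most $2B$. Always following the leader is an expert of every challenger. By (3), the challengers add at most $B$ in expectation. The expected regret of the phase is thus at most
$$\mathbb E\,L(\tau_0)+3B. \tag{4}$$

**Step 4 (Noise in the quadratic test).** Let $\mathcal G$ be generated by the sets $J_k$, the roles, the randomization of the leader and challengers, and all coins and rewards outside the $\mathsf T$ epochs. Every proposal and forecast is $\mathcal G$-measurable.

Put $r_t=f_t-g_t$. Given $\mathcal G$ and the labels, the variables $\hat r_t$ at $\mathsf T_k$ epochs are independent, with
$$\mathbb E\hat r_t=r_t,\qquad|\hat r_t|\le3v,\qquad\mathbb E\hat r_t^2\le9vf_t. \tag{5}$$
Let $\alpha_I,\alpha_I'$ be the corresponding conditional means of $S_I,S_I'$. Condition also on the outcomes labeled 1, which determine $\beta_I$ and $G$. By Bernstein's inequality and (2), at all epochs and for all test parameters,
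$$\Big|\sum_I\beta_I(S_I'-\alpha_I')\Big|\le C\big(\sqrt{\ell vG}+\ell v\kappa\big)\le\tfrac14\big(\sqrt{\lambda BG}+\kappa B\big). \tag{6}$$

**Step 5 (No alarm when $U\ge\Gamma$).** Here $N^\circ\le N$, so $(u_t)$ is an expert of the leader. By (3), $L(T)\le2\Gamma+B/2\le B$. By (a), Alarm 1 never sounds.

Fix $(k,j)$. On each cell of $P^\circ$, round $\max_i\bar\mu_I^i-\bar\mu_I^j$ to the forecaster's grid. This gives $\theta\in\Theta$ with
$$\sum_t|g_t-\theta_t|\le L(T)+2\Gamma+\varepsilon T\le3B .$$
Let $b_t$ be this gambler's stake, and put $h_t=b_t(\theta_t-f_t)\ge b_t^2$. Let $1+Z_t$ be its wealth multiplier, with $Z_t=0$ when there is no update. Write $\mathbb E_t$ for expectation given the past and the current proposals.

Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the process
$$\prod_{s\le t}(1+Z_s)^{-1}\exp\big(\mathbb E_s[Z_s-2Z_s^2]\big)$$
is a non-negative supermartingale. Markov's inequality and the wealth bound give $\sum_t\mathbb E_t[Z_t-2Z_t^2]\le2N\ell$, except with probability $e^{-\ell}$. On the other hand,
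$$\mathbb E_t[Z_t-2Z_t^2]\ge\frac{p_t}{36}\Big(\frac{h_t}2-\lambda f_t|g_t-\theta_t|\Big).$$
Together with (2), these bounds yield
$$\sum_th_t/f_t\le6\lambda B+144w\ell vN\le7\lambda B .$$

Set $r_t'=(f_t-\theta_t)\mathbf 1\{|f_t-\theta_t|\le\lambda f_t\}$ and $r_t''=r_t-r_t'$. When the indicator is one, $h_t=(r_t')^2$. Otherwise, $h_t=\lambda f_t|f_t-\theta_t|$. Hence
$$\sum_t(r_t')^2/f_t\le7\lambda B,\qquad\sum_t|r_t''|\le10B .$$
For every partition in $\mathcal P$, Cauchy–Schwarz now gives $\sum_I\beta_I\alpha_I'\le\sqrt{7\lambda BG}+10\kappa B$. By (6), Alarm 2 never sounds.

**Step 6 (Locating the loss when $U<\Gamma$).** Let $D=\ell^7\Gamma$, and suppose that $L$ first reaches $D$ at epoch $\tau$. In particular, $D\le T$. Steps 6–8 show that an alarm sounds by $\tau$.

Let $n_j$ be the number of cells of $P^\circ$ on which $u_t=j$, and put
$$L_j=\sum_{t\le\tau:\,u_t=j}(\mu_t^j-\mu_t^{a_t}).$$
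Then $\sum_jL_j\ge D-2\Gamma\ge3D/4$. Discard the arms with $L_j<Dn_j/(4N^\circ)$ or $L_j<D/(4K)$. The remaining values sum to at least $D/4$, and they fall into at most $\ell/8$ dyadic ranges. Hence there are a number $x\in[D/(4K),T]$ and a set $\mathcal A$ of arms such that
$$|\mathcal A|\,x\ge D/\ell,\qquad x\le L_j<2x\ \text{ and }\ n_j\le8xN^\circ/D\quad\text{for }j\in\mathcal A. \tag{7}$$

Let $s=\lceil4B/x\rceil$. Since $D/\ell\ge4B$, we have $s\le|\mathcal A|$. Let $k$ be the smallest level that is at least $\min\{K,\ell sK/|\mathcal A|\}$. Then
$$\lambda=k/K\le2\ell^2sx/D. \tag{8}$$
The set $J_k$ contains at least $s$ arms of $\mathcal A$. This is certain if $k=K$. Otherwise, the sampled sets are independent of the leader's run, so given that run $|J_k\cap\mathcal A|$ is hypergeometric with mean at least $\ell s$. The Chernoff bound gives failure probability at most $e^{-\ell/8}$.

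**Step 7 (Loss spread over many arms).** Suppose $x\le\ell^3B$, so that $sx\le2\ell^5U$. Choose $s$ arms in $J_k\cap\mathcal A$. Consider the rule that plays each of them on its own cells of $P^\circ$ and follows the leader elsewhere. By (7) and (8), $\lambda$ times the number of these cells is at most
$$16\ell^2(sx)^2N^\circ/D^2\le64N/\ell^2\le N .$$
The rule is therefore an expert of challenger $k$. It gains at least $sx\ge4B$, so Alarm 1 sounds by (b).

**Step 8 (Loss concentrated on few arms).** Suppose $x>\ell^3B$, so that $s=1$. Fix $j\in J_k\cap\mathcal A$ and put $z=x/(2\ell)$. Choose powers of two
$$\kappa\in\Big(\frac z{2\ell B},\frac z{\ell B}\Big],\qquad q\in\Big(\frac D{64\ell N^\circ},\frac D{32\ell N^\circ}\Big].$$
Both lie in $[1,T]$, because $z>\ell^2B/2$ and $N^\circ\le\Gamma$. We examine the test with these parameters and the partition $P^\circ$ at epoch $\tau$. All of these choices are $\mathcal G$-measurable.

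Use $v=\lambda KT/B$, $KTN^\circ\le\Gamma^2$, $x\ge D/(4K)$ and (8). They give
$$\frac vq\le\frac{128x}{\ell^{11}B}\le\frac\kappa{\ell^8},\qquad \frac{\ell T}q\le\frac{256x}{\ell^{12}}\le\frac z\ell,\qquad\sqrt{\lambda BvN^\circ}\le\lambda\Gamma\le\frac z\ell. \tag{9}$$
By (2) and (7), we also have
$$\ell^2v\kappa\le\kappa B\le z/\ell,\qquad qn_j\le z/2. \tag{10}$$

*Noise in each cell.* Let $m_I$ count the $\mathsf T_k$ epochs in $I$ up to $\tau$. Since $f_t\ge\varepsilon\ge1/v$, we have $m_I\le vF_I$. Hoeffding's inequality for the labels and Bernstein's inequality with (5) give, for every cell,
$$(\alpha_I-\alpha_I')^2\le C\ell m_I,\qquad|S_I-\alpha_I|\le C\big(\sqrt{\ell vF_I}+\ell v\big). \tag{11}$$
By the first bound in (9), both $|\alpha_I-\alpha_I'|$ and $|S_I-\alpha_I|$ are at most $\kappa Q_I/4$. The same bound gives $(S_I-\alpha_I)^2/Q_I\le C_0\ell v\kappa$ for an absolute constant $C_0$.

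Call $I$ *small* if $|\alpha_I|\le\kappa Q_I/2$, and *large* otherwise.

- For a small cell, $\beta_I=S_I/Q_I$ and $|\alpha_I'|\le\kappa Q_I$.
- For a large cell, $\beta_I$, $\alpha_I$ and $\alpha_I'$ have the same sign. Moreover, $|\beta_I|\ge\kappa/4$ and $|\alpha_I|/2\le|\alpha_I'|\le3|\alpha_I|/2$.

Define
$$\mathcal E=\sum_{I\text{ small}}\frac{\alpha_I^2+\alpha_I'^2}{Q_I}+\kappa\sum_{I\text{ large}}|\alpha_I| .$$

*Size of the signal.* For a cell on which $u_t=j$, let $\gamma_I$ be the sum of $-g_t$ over its $\mathsf T_k$ epochs up to $\tau$. Azuma's inequality for the roles, applied for all $k$, $j$ and $\tau$, gives
$$\sum_I\gamma_I\ge L_j/w-C\sqrt{\ell T}\ge z .$$
By (10), the cells with $\gamma_I\ge q$ contribute at least $z/2$ to this sum. For each of them, $\alpha_I+\alpha_I'=F_I+\gamma_I\ge Q_I$. Such a cell contributes at least $\gamma_I/2$ to $\mathcal E$ if it is small, and at least $\gamma_I/3$ if it is large. Hence
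$$\mathcal E\ge z/6. \tag{12}$$

*The statistic.* A large cell has $\beta_I\alpha_I'\ge\kappa|\alpha_I|/8$. For a small cell,
$$\beta_I\alpha_I'=\frac{\alpha_I^2+\alpha_I'^2}{2Q_I}-\frac{(\alpha_I-\alpha_I')^2}{2Q_I}+\frac{(S_I-\alpha_I)\alpha_I'}{Q_I}.$$
By (11), the subtracted terms sum to at most $C\ell T/q$. For the last terms, apply Bernstein's inequality given $\mathcal G$ and the labels. Their sum over small cells is at most $C(\sqrt{\ell v\mathcal E}+\ell v\kappa)$ in absolute value. With (9), (10) and (12), this gives
$$\sum_I\beta_I\alpha_I'\ge\mathcal E/8-C\mathcal E/\sqrt\ell. \tag{13}$$

*The threshold.* The variables $\min\{(S_I-\alpha_I)^2/Q_I,\ C_0\ell v\kappa\}$ are conditionally independent, with means at most $9v$. By Bernstein's inequality, they sum to at most $18vN^\circ+C\ell^2v\kappa$. On the event (11), the truncation has no effect.

A small cell has $Q_I\beta_I^2\le2\alpha_I^2/Q_I+2(S_I-\alpha_I)^2/Q_I$. A large cell has $Q_I\beta_I^2\le2\kappa|\alpha_I|$. Thus $G\le C(\mathcal E+vN^\circ)$. By (9), (10) and (12),
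$$\sqrt{\lambda BG}+\kappa B\le C\big(\sqrt{B\mathcal E}+z/\ell\big)\le C\mathcal E/\sqrt\ell .$$
Combining this with (6) and (13), the statistic is at least $\mathcal E/8-C\mathcal E/\sqrt\ell$, while the threshold is at most $C\mathcal E/\sqrt\ell$. For large $A$, Alarm 2 sounds.

**Step 9 (Regret along the horizon).** There are at most $1+\log_2T$ phases. A phase with $B\ge T$ is final and has regret at most $B$.

By (4) and Steps 6–8, each phase with $U<\Gamma$ has expected regret at most $D+2+3B\le2D$. Since $\Gamma\ge\sqrt{KT}$, the first phase with $U\ge\Gamma$ has $U<2\Gamma$. By (4) and Step 5, its expected regret is at most $4B+1$, and it is the last phase with probability at least $1-T^{-2}$. Later phases therefore add at most 1 in expectation. The total regret is at most $C\ell^7\Gamma\log T$. ∎
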